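\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{A Short Convergence Proof for $K$-Adaptability Branch-and-Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the branch-and-bound scheme of Subramanyam, Gounaris and Wiesemann for $K$-adaptability in two-stage mixed-integer robust optimization. Their main theorem states that all accumulation points along an infinite branch are optimal. We derive this conclusion from one Lipschitz estimate and the usual branch-and-bound invariant, with no further assumption on the problem data. The original statement leaves the node selection rule open. We prove it for best-first selection, and for every other rule we determine exactly the branches on which it holds. Some qualification is unavoidable: on an instance with three binary variables, the statement is false for breadth-first search.
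\end{abstract}

\section{Introduction}

A decision-maker who faces uncertainty often prepares a few contingency plans and chooses among them once the facts are known. In robust optimization, this practice is modeled by the \emph{$K$-adaptability problem}
\begin{equation}\label{eq:kadapt}
\begin{gathered}
\theta^\star = \inf_{\bm x \in \mathcal X,\; \bm y \in \mathcal Y^K} F(\bm x, \bm y), \quad \text{where} \\
F(\bm x, \bm y) = \sup_{\bm\xi \in \Xi} \; \inf_{k \in \mathcal K} \left\{ \bm c^\top \bm x + \bm d(\bm\xi)^\top \bm y_k \, : \, \bm T(\bm\xi) \bm x + \bm W(\bm\xi) \bm y_k \le \bm h(\bm\xi) \right\}.
\end{gathered}
\end{equation}
Here $\mathcal K = \{1, \ldots, K\}$, the maps $\bm d$, $\bm T$, $\bm W$ and $\bm h$ are affine, and $\mathcal X$, $\mathcal Y$ and $\Xi$ are nonempty compact subsets of Euclidean spaces, such as bounded mixed-integer linear sets. The decision $\bm x$ and the policies $\bm y_1, \ldots, \bm y_K$ are fixed before the scenario $\bm\xi$ is revealed, and the index $k$ is chosen afterwards. A pair $(\bm x, \bm y)$ is \emph{feasible} if $F(\bm x, \bm y) < +\infty$.

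The model is due to Bertsimas and Caramanis~\cite{BC}. Its binary case is reformulated as a mixed-integer linear program in~\cite{HKW}, and its behavior for large $K$ is examined in~\cite{KMM}. For the general case, Subramanyam, Gounaris and Wiesemann~\cite{SGW} propose to branch on the policy that has to serve a most violated scenario. The resulting tree can be infinite. Their main result~\cite[Theorem~2]{SGW} asserts that if $(\hat\theta, \hat{\bm x}, \hat{\bm y})$ is an accumulation point of the node solutions along an infinite branch, then $(\hat{\bm x}, \hat{\bm y})$ is optimal in~\eqref{eq:kadapt} with objective value $\hat\theta$. Their proof obtains feasibility by contradiction, from jointly convergent subsequences of solutions and scenarios. It then argues optimality by a second contradiction, with a case distinction over the other branches of the tree. The same outline is followed for a related algorithm in~\cite{JGVH}.

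For $K = 1$, the scheme is the cutting-plane method of Kelley~\cite{Kelley} and of Blankenship and Falk~\cite{BF}. That method can be analyzed by comparing pairs of iterates through a Lipschitz bound~\cite{MB} or through uniform continuity~\cite[Lemma~2]{HPT}. In global optimization, infinite trees are traditionally handled by `bound improving' selection rules, which keep returning to a node with the least lower bound~\cite{HT}. We borrow both ideas and claim neither as new.

This paper makes two contributions. The first is a \emph{direct proof}. Comparing each iterate with the accumulation point itself gives feasibility in one chain of inequalities, and the standard lower bound then gives optimality. The argument needs no limit of scenarios, no second branch and no result from~\cite{SGW}. The second is a \emph{correction}. No node selection rule is specified in~\cite[Theorem~2]{SGW}, and if the theorem is read as a claim about all rules, then it is false. We prove its full conclusion for best-first selection, give a necessary and sufficient condition for arbitrary rules, and show that breadth-first and depth-first search, both of which have been considered for this scheme~\cite{JPB}, can violate that condition. We are not aware of an earlier counterexample.

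Section~\ref{sec:scheme} recalls the algorithm, proves the theorem and discusses node selection. Section~\ref{sec:conclusions} concludes.

\textbf{Notation.} Bold letters denote vectors and matrices. We write $[\bm a]_l$ for the $l^\text{th}$ component of $\bm a$, $\lVert \cdot \rVert$ for the Euclidean norm and $[a]_+$ for $\max\{a, 0\}$. An infimum or minimum over the empty set is $+\infty$.

\section{Solution Scheme}\label{sec:scheme}

We first describe the algorithm of~\cite{SGW} (Section~\ref{sec:algorithm}). We then prove its convergence (Section~\ref{sec:convergence}) and show that the order in which nodes are selected matters (Section~\ref{sec:selection}).

\subsection{Branch-and-Bound Algorithm}\label{sec:algorithm}

The algorithm works with triples $\bm v = (\theta, \bm x, \bm y)$ in $\mathcal V = \mathbb R \times \mathcal X \times \mathcal Y^K$ and alternates between two subproblems.

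\paragraph{The Separation Problem.}
The violation of policy $k$ in scenario $\bm\xi$ is
\[
S_k(\bm v, \bm\xi) = \max \Big\{ \bm c^\top \bm x + \bm d(\bm\xi)^\top \bm y_k - \theta, \;\; \max_l \, [\bm T(\bm\xi) \bm x + \bm W(\bm\xi) \bm y_k - \bm h(\bm\xi)]_l \Big\}.
\]
The separation problem maximizes $S(\bm v, \bm\xi) = \min_{k \in \mathcal K} S_k(\bm v, \bm\xi)$ over $\bm\xi \in \Xi$. By the definition of $F$,
\begin{equation}\label{eq:epigraph}
F(\bm x, \bm y) \le \theta \quad \Longleftrightarrow \quad S(\bm v, \bm\xi) \le 0 \;\; \forall \bm\xi \in \Xi.
\end{equation}
Each expression in the maximum is affine in $\bm v$, with coefficients that are bounded over $\Xi$. Maxima and minima preserve a common Lipschitz constant, so there is a constant $C$ with
\begin{equation}\label{eq:lipschitz}
\lvert S(\bm v, \bm\xi) - S(\bm v', \bm\xi) \rvert \le C \lVert \bm v - \bm v' \rVert \qquad \forall \bm v, \bm v' \in \mathcal V, \; \forall \bm\xi \in \Xi.
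\end{equation}

\paragraph{The Scenario-Based Problem.}
A \emph{node} is a tuple $\tau = (\Xi_1, \ldots, \Xi_K)$ of finite subsets of $\Xi$. Its \emph{region} is the closed set
\[
\mathcal V(\tau) = \left\{ \bm v \in \mathcal V \, : \, S_k(\bm v, \bm\xi) \le 0 \;\; \forall \bm\xi \in \Xi_k, \; \forall k \in \mathcal K \right\}.
\]
The scenario-based problem minimizes $\theta$ over $\mathcal V(\tau)$, and we call its optimal value $\mathcal M(\tau)$ the \emph{value} of $\tau$. \emph{Branching} $\tau$ on a scenario $\bm\xi$ creates the children $\tau_1, \ldots, \tau_K$, where $\tau_k$ results from adding $\bm\xi$ to $\Xi_k$. Thus
\begin{equation}\label{eq:children}
\bigcup_{k \in \mathcal K} \mathcal V(\tau_k) = \left\{ \bm v \in \mathcal V(\tau) \, : \, S(\bm v, \bm\xi) \le 0 \right\}.
\end{equation}
In particular, along any branch the regions are nested and the values are nondecreasing.

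\paragraph{The Algorithm.}
The scheme maintains a set $\mathcal N$ of open nodes and an incumbent value $\theta^{\mathrm i}$.
\begin{enumerate}
\item \emph{Initialize.} Let $\mathcal N$ contain only the root $(\emptyset, \ldots, \emptyset)$, and let $\theta^{\mathrm i} = +\infty$.
\item \emph{Test for termination.} If $\mathcal N$ is empty, return the incumbent, or report infeasibility if there is none.
\item \emph{Select.} Remove a node $\tau$ from $\mathcal N$.
\item \emph{Bound.} If $\mathcal M(\tau) \ge \theta^{\mathrm i}$, return to Step~2. Otherwise, let $\bm v = (\theta, \bm x, \bm y)$ solve the scenario-based problem of $\tau$.
\item \emph{Separate.} Let $\bm\xi$ maximize $S(\bm v, \cdot)$ over $\Xi$. If $S(\bm v, \bm\xi) \le 0$, make $\bm v$ the incumbent, set $\theta^{\mathrm i} = \theta$ and return to Step~2.
\item \emph{Branch.} Branch $\tau$ on $\bm\xi$, add its children to $\mathcal N$ and return to Step~2.
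\end{enumerate}
The root has value $-\infty$, and by the convention of~\cite{SGW} it is branched on an arbitrary scenario. A selected node that is not branched is \emph{fathomed}. The value $\theta^{\mathrm i}$ never increases, and fathoming a node $\tau$, whether in Step~4 or in Step~5, leaves $\theta^{\mathrm i} \le \mathcal M(\tau)$.

We call the selection of a non-root node \emph{best-first} if the value of its parent is at most the value of every open node. This covers both usual implementations, which rank the open nodes by their own values or by those of their parents.

\subsection{Convergence Analysis}\label{sec:convergence}

We start with the familiar lower bound of branch-and-bound methods.

\begin{obs}\label{obs:bound}
Whenever the algorithm reaches Step~2, we have $\min \{ \theta^{\mathrm i}, \, \min_{\tau \in \mathcal N} \mathcal M(\tau) \} \le \theta^\star$.
\end{obs}

\begin{proof}
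Fix any $\bm v' = (\theta', \bm x', \bm y') \in \mathcal V$ with $F(\bm x', \bm y') \le \theta'$. It lies in the region of the root. If a node whose region contains $\bm v'$ is branched, then $\bm v'$ passes to a child by~\eqref{eq:epigraph} and~\eqref{eq:children}. If such a node is fathomed, then $\theta^{\mathrm i} \le \theta'$ from then on. The minimum is therefore always at most $\theta'$, and the infimum of all such $\theta'$ is $\theta^\star$.
\end{proof}

We can now prove the main result.

\begin{thm}[Asymptotic Convergence]\label{thm:main}
Let $\hat{\bm v} = (\hat\theta, \hat{\bm x}, \hat{\bm y})$ be an accumulation point of the node solutions along an infinite branch.
\begin{enumerate}
\item[(i)] Under every node selection rule, $(\hat{\bm x}, \hat{\bm y})$ is feasible and $\theta^\star \le F(\hat{\bm x}, \hat{\bm y}) \le \hat\theta$. It is optimal with objective value $\hat\theta$ if and only if no node of the branch has a value above $\theta^\star$.
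\item[(ii)] Under best-first selection, $(\hat{\bm x}, \hat{\bm y})$ is optimal in problem~\eqref{eq:kadapt} with objective value $\hat\theta$. It suffices that infinitely many nodes of the branch are selected best-first.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\tau^1, \tau^2, \ldots$ be the nodes of the branch below the root, with solutions $\bm v^\ell = (\theta^\ell, \bm x^\ell, \bm y^\ell)$ and branching scenarios $\bm\xi^\ell$. Their regions are closed and nested, so $\theta^\ell \uparrow \hat\theta$ and all of the regions contain $\hat{\bm v}$. Hence $S(\hat{\bm v}, \bm\xi^\ell) \le 0$ for every $\ell$, by~\eqref{eq:children}. Since $\bm\xi^\ell$ maximizes $S(\bm v^\ell, \cdot)$, we obtain for all $\bm\xi \in \Xi$ and all $\ell$ that
\begin{equation}\label{eq:key}
S(\bm v^\ell, \bm\xi) \;\le\; S(\bm v^\ell, \bm\xi^\ell) \;\le\; S(\bm v^\ell, \bm\xi^\ell) - S(\hat{\bm v}, \bm\xi^\ell) \;\le\; C \lVert \bm v^\ell - \hat{\bm v} \rVert,
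\end{equation}
where the last step is~\eqref{eq:lipschitz}. Letting $\bm v^\ell$ tend to $\hat{\bm v}$ along a subsequence gives $S(\hat{\bm v}, \bm\xi) \le 0$. By~\eqref{eq:epigraph},
\[
\theta^\star \;\le\; F(\hat{\bm x}, \hat{\bm y}) \;\le\; \hat\theta \;=\; \sup\nolimits_\ell \, \theta^\ell,
\]
which proves~(i).

For~(ii), consider an iteration that selects $\tau^{\ell+1}$ best-first. At its start, $\theta^\ell$ is at most the value of every open node, and $\theta^\ell \le \theta^{\ell+1} < \theta^{\mathrm i}$ because $\tau^{\ell+1}$ passes Step~4. Observation~\ref{obs:bound} gives $\theta^\ell \le \theta^\star$. This holds for infinitely many $\ell$, so $\hat\theta \le \theta^\star$.
\end{proof}

The same ingredients yield the correctness theorem~\cite[Theorem~1]{SGW} and two termination claims made in~\cite[Section~3.2]{SGW}. These hold under every node selection rule.

\begin{cor}[Correctness and Termination]\label{cor:termination}
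The algorithm has the following properties.
\begin{enumerate}
\item[(i)] If it stops, then it returns an optimal solution or correctly reports infeasibility.
\item[(ii)] It stops on every infeasible instance.
\item[(iii)] It stops on every instance if the test in Step~5 is relaxed to $S(\bm v, \bm\xi) \le \epsilon$ for some $\epsilon > 0$.
\end{enumerate}
\end{cor}

\begin{proof}
At termination, Observation~\ref{obs:bound} reads $\theta^{\mathrm i} \le \theta^\star$. If there is no incumbent, then $\theta^\star = +\infty$. Otherwise, the incumbent has objective value at most $\theta^{\mathrm i}$ by~\eqref{eq:epigraph}. This shows~(i).

A run that does not stop builds an infinite tree with at most $K$ children per node, and this tree has an infinite branch by K\H{o}nig's lemma. On that branch, each $\theta^\ell$ equals $\bm c^\top \bm x^\ell + \bm d(\bm\xi)^\top \bm y^\ell_k$ for some $\bm\xi \in \Xi$ and $k \in \mathcal K$. The solutions $\bm v^\ell$ are thus bounded and have an accumulation point $\hat{\bm v}$. Theorem~\ref{thm:main}(i) then shows that the instance is feasible, which proves~(ii). Under the relaxed test, \eqref{eq:key} still holds and gives $\epsilon < S(\bm v^\ell, \bm\xi^\ell) \le C \lVert \bm v^\ell - \hat{\bm v} \rVert$ for all $\ell$. This is impossible, which proves~(iii).
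\end{proof}

\subsection{The Role of Node Selection}\label{sec:selection}

The proof in~\cite{SGW} argues that an infinite branch is cut off in Step~4 whenever another infinite branch has a smaller limit value. Step~4, however, only compares with the incumbent, and no node of an infinite branch supplies one. The next example shows that this gap cannot be closed. We call a selection rule \emph{fair} if it eventually selects every open node, as breadth-first search does.

\begin{ex}\label{ex:counter}
Let $K = 2$, and take problem~\eqref{eq:kadapt} to be
\[
\inf_{x, y_1, y_2 \in \{0, 1\}} \; \sup_{\xi \in [-1, 4]} \; \inf_{k \in \{1, 2\}} \left\{ 2x + (4 - \xi) y_k \, : \, y_k - 1 \le \xi \le x + 4 y_k \right\}.
\]
The policy $y_k = 0$ serves $[-1, x]$ at cost $2x$, and the policy $y_k = 1$ serves $[0, 4]$ at cost $2x + 4 - \xi$. A solution is therefore feasible exactly when $y_1 \ne y_2$, in which case $F(x, \bm y) = x + 4$. In particular, $\theta^\star = 4$. Let the root be branched on $\xi = -1$.

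\emph{The scenario $0$ is never generated.} Every node solution below the root satisfies $\theta \ge 2x$. Put $m = [2x + 4 - \theta]_+ \in [0, 4]$. Then $[S_k(\bm v, \xi)]_+$ equals $[\xi - x]_+$ if $y_k = 0$, and it equals $[m - \xi]_+$ if $y_k = 1$. If the node is branched, its scenario is thus uniquely determined:
\begin{equation}\label{eq:scenario}
\xi = \begin{cases}
4 & \text{if } y_1 = y_2 = 0, \\
-1 & \text{if } y_1 = y_2 = 1, \\
(x + m)/2 & \text{if } y_1 \ne y_2.
\end{cases}
\end{equation}
In the last case, a positive violation requires $m > x$, so that $\xi > 0$.

\emph{No node of value below $5$ is fathomed.} Consider a node solution with $x = 0$. If $y_k = 1$, then the scenarios in $\Xi_k$ are nonnegative and hence positive. It follows that $\theta < 4 = \theta^\star$, so this solution cannot become the incumbent. Every incumbent therefore has $x = 1$, and~\eqref{eq:epigraph} shows that $\theta^{\mathrm i} \ge 5$ throughout the run.

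\emph{An infinite branch has a suboptimal limit.} By~\eqref{eq:scenario}, each of the following nodes is a child of the preceding one:
\[
\begin{array}{l|l|l}
\text{Node } (\Xi_1, \Xi_2) & \text{Solution } (\theta, x, y_1, y_2) & \text{Scenario} \\ \hline
(\{-1\}, \, \emptyset) & (0, 0, 0, 1) & 2 \\
(\{-1\}, \, \{2\}) & (2, 0, 0, 1) & 1 \\
(\{-1, 1\}, \, \{1 + 2^{-i} : i = 0, \ldots, j\}), \quad j = 0, 1, \ldots & (5 - 2^{-j}, 1, 0, 1) & 1 + 2^{-j-1}
\end{array}
\]
Indeed, $-1 \in \Xi_1$ forces $y_1 = 0$, $2 \in \Xi_2$ forces $y_2 = 1$, and $1 \in \Xi_1$ then forces $x = 1$. The only tie concerns $y_2$ in the first row. Choosing $y_2 = 0$ there merely inserts the node $(\{-1\}, \{4\})$ and leaves the redundant scenario $4$ in $\Xi_2$.

All of these nodes have values below $5$, so each is branched when it is selected. Every fair rule thus generates the entire branch, as does the depth-first search that descends along it. The solutions converge to $(5, 1, 0, 1)$, whose objective value $5$ exceeds $\theta^\star = 4$.
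\end{ex}

For fair rules, a smaller limit value on another branch is in fact the only obstruction.

\begin{prop}[Fair Selection]\label{prop:fair}
If the algorithm does not stop under a fair rule, then the values along some infinite branch converge to $\theta^\star$. Consequently, the conclusion of Theorem~\ref{thm:main}(ii) holds on precisely those infinite branches whose limit value is smallest.
\end{prop}

\begin{proof}
As in Corollary~\ref{cor:termination}, an infinite branch exists and the instance is feasible. By Theorem~\ref{thm:main}(i), every infinite branch has a limit value of at least $\theta^\star$, so it suffices to find one with a limit value of at most $\theta^\star$. By~\eqref{eq:epigraph} and~\eqref{eq:lipschitz}, the epigraph of $F$ is closed, and hence $F$ has a minimizer $(\bm x^\star, \bm y^\star)$ on the compact set $\mathcal X \times \mathcal Y^K$. Using~\eqref{eq:children}, descend from the root through nodes whose regions contain $(\theta^\star, \bm x^\star, \bm y^\star)$. If the descent never ends, it is the desired branch. Otherwise, by fairness, it ends at a fathomed node. From then on $\theta^{\mathrm i} \le \theta^\star$, and Step~4 ensures that every infinite branch has a limit value of at most $\theta^\star$.
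\end{proof}

\section{Conclusions}\label{sec:conclusions}

The convergence of the scheme in~\cite{SGW} has two separate causes. Branching on a most violated scenario makes every accumulation point along a branch feasible, and best-first selection makes it optimal. Example~\ref{ex:counter} shows that the first property does not imply the second. The example concerns only runs that never stop, so it does not affect the computations in~\cite{SGW}, which use a positive tolerance.

\end{document}
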